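# Stability of the Implicit Regularization of Bregman Proximal Point Algorithm and Mirror Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex function can regularize a linear classifier explicitly, as a penalty, or implicitly, as the distance-generating function of the Bregman proximal point algorithm (BPPA) or of mirror descent. We ask how much margin survives when this function is only known to be within a factor $\kappa$ of $\|\cdot\|^p$. We determine the worst case exactly for every $p>1$ and $\kappa\ge1$. For $p=2$, put $\delta=\sqrt{1-1/\kappa}$. The optimal guarantees for the limit inferior and the limit superior of the margin, as fractions of the maximum margin, are

$$
\frac{1-\delta}{1+\delta}\Big(\frac{2\delta}{1+\delta}\Big)^{\delta}\qquad\text{and}\qquad 1-\delta .
$$

Both have order $1/\kappa$, whereas the penalty secures $1/\sqrt\kappa$. A $1\%$ perturbation can cost BPPA over $30\%$ of the margin infinitely often, while costing the penalty at most $0.5\%$. Very long proximal steps close the gap. For nearly linear growth no guarantee remains, even when the level sets converge to the $\ell_1$ ball. This gives a counterexample to the general statement of the horizon-function theorem for mirror flow.

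## 1 Introduction

On linearly separable data the exponential loss $\mathcal L$ has no minimizer, and the optimization method decides which classifier is learned. Gradient descent selects the Euclidean maximum-margin direction (Soudry et al., 2018). The Bregman proximal point algorithm (BPPA; Eckstein, 1993; Chen and Teboulle, 1993) and mirror descent (MD; Nemirovski and Yudin, 1983) let the user influence this selection through a distance-generating function (DGF) $w$. With $D_w$ the Bregman divergence of $w$, BPPA iterates

$$
\theta_{t+1}=\operatorname*{argmin}_{\theta}\ \mathcal L(\theta)+\frac1{2\eta_t}D_w(\theta,\theta_t). \tag{1}
$$

The same function can serve as a penalty. This gives the regularization path, which the homotopy method of Rosset et al. (2004) traces:

$$
\hat\theta(\eta)=\operatorname*{argmin}_{\theta}\ \mathcal L(\theta)+\frac1{2\eta}w(\theta),\qquad \eta\to\infty. \tag{2}
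$$

Existing results suggest that the two uses of $w$ are interchangeable. They select the same solution in under-determined regression (Gunasekar et al., 2018). In classification they select the same direction when $w$ is Euclidean (Ji et al., 2020) or homogeneous (Sun et al., 2023), and momentum does not change this (Yang et al., 2026). For non-homogeneous $w$, Pesme et al. (2024) and Jacobs and Montúfar (2026) study mirror flow through the limiting shape of the level sets of $w$. These classification results all require $w$ to single out one geometry at infinity.

Li, Ju, Fang and Zhao (2021) instead allow $w$ to match a norm approximately. If $w$ is $\mu$-strongly convex and $L$-smooth in that norm, they prove that BPPA and MD attain a fraction $\sqrt{\mu/L}$ of the maximum margin. They distinguish BPPA from the homotopy method, yet their fraction is exactly what an elementary comparison gives for (2). That comparison uses only the *values* of $w$, while their analysis uses its *curvature*. Two-sided curvature bounds are restrictive: for the $\ell_1$ norm on $\mathbb R^d$ they force $L/\mu\ge d$. This leads to the first question.

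> **Q1:** If the values of $w$ are within a factor $\kappa$ of a power of a norm, what fraction of the maximum margin does BPPA attain?

An answer to **Q1** measures how stable the implicit bias is under perturbations of the DGF. It also allows a direct comparison of (1) and (2).

> **Q2:** Does running BPPA (or MD) with $w$ regularize as well as penalizing by $w$?

We answer **Q1** exactly and **Q2** in the negative. Our contributions are as follows.

First, we prove closed-form lower bounds on the limit inferior and the limit superior of the margin of BPPA. They hold for every norm, every initialization and all non-summable stepsizes. They need no curvature bounds, homogeneity or limiting shape.

Second, we show that both constants are optimal for every $p>1$ and $\kappa>1$. They have order $\kappa^{-1/(p-1)}$, whereas the regularization path attains $\kappa^{-1/p}$. In particular, there are instances on which every late iterate of BPPA has a much smaller margin than every late point of the path. Sufficiently aggressive stepsizes restore the guarantee of the path.

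Third, we show that MD has the same two optimal constants.

Finally, we show that the guarantee vanishes at the endpoint $p=1$. A smooth DGF asymptotic to a multiple of $\|\theta\|_1\log^2\|\theta\|_1$ can hold the margin below any prescribed fraction of the maximum forever.

Section 2 fixes the setting. Sections 3 and 4 treat BPPA and MD, Section 5 evaluates the constants, and Section 6 concludes. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|_*$ for the dual norm, $w^*$ for the convex conjugate, $e_j$ for the coordinate vectors and $[v,v']$ for a segment. The exponent conjugate to $p$ is $q=p/(p-1)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Problem Setup

Given a linearly separable dataset $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$, put $z_i=y_ix_i$, $\mathcal Z=\{z_1,\dots,z_n\}$ and

$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n e^{-\langle\theta,z_i\rangle},\qquad m(\theta)=\min_i\langle\theta,z_i\rangle .
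$$

**Definition 1 (Relative Margin).** For a norm $\|\cdot\|$, the maximum margin is $\gamma=\max_{\|u\|\le1}m(u)>0$. The relative margin of $\theta\ne0$ is $\rho(\theta)=m(\theta)/(\gamma\|\theta\|)\le1$.

The divergence in (1) is $D_w(\theta,\theta')=w(\theta)-w(\theta')-\langle\nabla w(\theta'),\theta-\theta'\rangle$. Our assumption on $w$ has two parameters, $p>1$ and $\kappa\ge1$.

**Condition 1.** The DGF $w:\mathbb R^d\to\mathbb R$ is differentiable and strictly convex, and for some $\mu>0$,

$$
\mu\le\liminf_{\|\theta\|\to\infty}\frac{w(\theta)}{\|\theta\|^p/p}\le\limsup_{\|\theta\|\to\infty}\frac{w(\theta)}{\|\theta\|^p/p}\le\kappa\mu .
$$

The assumption of Li et al. (2021) implies Condition 1 with $p=2$ and $\kappa=L/\mu$. The next definition covers both of their stepsize schemes.

**Definition 2 (Standard Stepsize Rule).** Let $(\alpha_t)$ be a prescribed bounded positive sequence with $\sum_t\alpha_t=\infty$. The rules $\eta_t=\alpha_t$ and $\eta_t=\alpha_t/\mathcal L(\theta_t)$ are called standard.

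**Definition 3 (Margin Constants).** Let $R=\kappa^{1/p}$, and let $a\le1\le A$ be the positive roots of $x^p/p+1/q=Rx$. Put $B=AR$, $\lambda=(a/A)^{p-1}$ and

$$
c_-=\frac aA\,(1-\lambda)^{1-1/B},\qquad c_+=\frac1B, \tag{3}
$$

with $c_-=c_+=1$ when $\kappa=1$.

For $p=2$ the roots are $R(1\pm\delta)$ with $\delta=\sqrt{1-1/\kappa}$, and (3) gives the constants in the abstract.

## 3 Algorithmic Regularization of Bregman Proximal Point Algorithm

We begin with the margin guarantee.

**Theorem 1 (Margin of BPPA).** Assume Condition 1. For any $\theta_0$ and any positive stepsizes with $\sum_t\eta_t=\infty$, BPPA satisfies $\mathcal L(\theta_t)\to0$, and

1. $\liminf_{t\to\infty}\rho(\theta_t)\ge c_-$;
2. $\limsup_{t\to\infty}\rho(\theta_t)\ge c_+$.

Li et al. (2021) use curvature to compare the progress of each step with its length. That comparison is unavailable here, since a nearly flat piece of $w$ lets the iterate travel far while the loss barely changes. We track $w^*(\nabla w(\theta_t))$, the quantity that Jacobs and Montúfar (2026) use to normalize margins. The main new step is to pair each earlier primal iterate with the current dual iterate. This gives a differential inequality whose solution is (3). Long steps are handled by De Giorgi's variational interpolation (see Ambrosio et al., 2008, Chapter 3).

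**Corollary 1.** If $w$ is differentiable and strictly convex and $w(\theta)/\|\theta\|^p$ has a finite positive limit for some $p>1$, then $\rho(\theta_t)\to1$ for all non-summable stepsizes. If the maximum-margin direction is unique, $\theta_t/\|\theta_t\|$ converges to it.

Neither constant in Theorem 1 can be improved.

**Theorem 2 (Exact Dependence on $\kappa$).** Fix $p>1$, $\kappa>1$, $\epsilon>0$ and a standard stepsize rule. For each statement below there are a separable dataset and a $C^\infty$ DGF with positive definite Hessian, satisfying Condition 1, for which BPPA started at $0$ behaves as stated.

1. For the $\ell_1$ norm in a suitable dimension, $\liminf_t\rho(\theta_t)\le c_-+\epsilon$.
2. For the $\ell_1$ norm in a suitable dimension, $\limsup_t\rho(\theta_t)\le c_++\epsilon$.
3. For any prescribed norm on $\mathbb R^d$ with $d\ge2$, and with $n=2$, $\liminf_t\rho(\theta_t)\le a/A+\epsilon$.

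The construction builds $w^*$ from affine functions that are revealed as the algorithm runs, in the manner of a resisting oracle (Nemirovski and Yudin, 1983). The resulting orbits resemble the cycles of fictitious play (Shapley, 1964). Bolte and Pauwels (2022) use a different construction to obtain non-convergent Bregman iterations on a bounded domain.

**Remark 1.** As $\kappa\to\infty$,

$$
c_+\sim(p\kappa)^{-1/(p-1)},\qquad c_-\sim a/A\sim c_+/q .
$$

By part 3, two points in the Euclidean plane are therefore already asymptotically worst possible. For $p=2$ and $\kappa\downarrow1$,

$$
1-c_+\sim\sqrt{\kappa-1},\qquad 1-c_-\sim\tfrac12\sqrt{\kappa-1}\,\log\frac1{\kappa-1}.
$$

So the worst-case margin is continuous in the size of the perturbation, but not Lipschitz.

We next compare with explicit regularization, and show that BPPA can match it by taking much longer steps.

**Theorem 3 (Regularization Path and Aggressive Stepsizes).** Assume Condition 1.

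1. The path (2) satisfies $\liminf_{\eta\to\infty}\rho(\hat\theta(\eta))\ge\kappa^{-1/p}$.
2. BPPA with $\theta_0=0$ and $\eta_t=\mathcal L(\theta_t)^{-\omega_t}$, where $0\le\omega_t\to\infty$, satisfies $\liminf_t\rho(\theta_t)\ge\kappa^{-1/p}$.

The constant $\kappa^{-1/p}$ is optimal in both parts.

Part 1 is the usual comparison argument (cf. Rosset et al., 2004) and serves as the benchmark. Since $c_+=\kappa^{-1/p}/A$ and $A>1$ for $\kappa>1$, Theorem 2-(2) answers **Q2** negatively for every $\kappa>1$.

The gap comes from memory. On the path, $\nabla w$ is a multiple of the current loss gradient. In BPPA it accumulates all past gradients, including those of points that are no longer hard to classify. Very long steps make the past negligible.

## 4 Algorithmic Regularization of Mirror Descent

MD replaces $\mathcal L$ in (1) by its linearization at $\theta_t$. We impose the usual descent inequality (Bauschke et al., 2017), which backtracking can enforce when $\nabla^2w$ is continuous and positive definite:

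$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)+\langle\nabla\mathcal L(\theta_t),\theta_{t+1}-\theta_t\rangle+\frac1{2\eta_t}D_w(\theta_{t+1},\theta_t). \tag{4}
$$

**Theorem 4 (Margin of MD).** Theorem 1 and Corollary 1 hold for MD, provided that (4) holds for all large $t$.

**Proposition 1.** Theorem 2 holds for MD. For the rule $\eta_t=\alpha_t$, its instances satisfy (4) for all large $t$. Hence both constants in Theorem 4 are optimal.

Vansover-Hager et al. (2026) show that MD can amplify a perturbation of the initialization over a finite horizon. The instability here concerns the DGF, and it persists as $t\to\infty$.

If $R>1$ is fixed and $p\downarrow1$, then $c_+\to0$. At the endpoint even exact asymptotic agreement with a function of the norm is insufficient. The next result also covers mirror flow, $\frac d{dt}\nabla w(\theta_t)=-\nabla\mathcal L(\theta_t)$.

**Theorem 5 (Nearly Linear Growth).** Let $\epsilon>0$ and $\|\cdot\|=\|\cdot\|_1$. Consider mirror flow, or BPPA or MD with a standard stepsize rule, started at $0$. There are three points in $\mathbb R^3$ with a unique maximum-margin direction, and a $C^\infty$ DGF with positive definite Hessian, such that

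$$
w(\theta)\sim c\,\|\theta\|_1\log^2\|\theta\|_1\quad(\|\theta\|_1\to\infty),\qquad\limsup_{t\to\infty}\rho(\theta_t)\le\epsilon .
$$

**Remark 2.** The main theorem of Pesme et al. (2024, Section 4.2) concerns DGFs whose normalized sublevel sets converge to a body with $0$ in its interior. It asserts that mirror flow converges in direction to the maximum-margin classifier for that body, if the classifier is unique.

The sublevel sets in Theorem 5 converge in shape to the $\ell_1$ ball. Their other hypotheses also hold, because $w$ is smooth with positive definite Hessian and both $w$ and $w^*$ are superlinear. The theorem therefore needs an additional assumption. The argument outlined in their Section 3 identifies a subsequential limit of the softmax weights with their time average, which fails on a cycling orbit. Our example says nothing against their conclusions for specific potentials such as the hyperbolic entropy.

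## 5 Numerical Illustration

The table evaluates the formulas above for $p=2$. No simulation is involved.

| $\kappa$ | 1.01 | 1.1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| Regularization path, $\kappa^{-1/2}$ | 0.995 | 0.953 | 0.707 | 0.316 | 0.100 |
| BPPA and MD, limit superior, $c_+$ | 0.900 | 0.698 | 0.293 | 0.0513 | 0.00501 |
| Two-point instance in any norm, $a/A$ | 0.819 | 0.537 | 0.172 | 0.0263 | 0.00251 |
| BPPA and MD, limit inferior, $c_-$ | 0.691 | 0.426 | 0.150 | 0.0257 | 0.00251 |

## 6 Conclusion and Future Direction

We have determined exactly what the values of a DGF guarantee about the margin of BPPA and MD. Under standard stepsizes the guarantee is strictly weaker than for the corresponding penalty.

Three questions remain. Our bounds are asymptotic, and we do not give rates. For the Euclidean norm alone, we only locate the optimal constant for the limit inferior between $c_-$ and $a/A$. Finally, the extremal DGFs oscillate across scales and depend on the stepsize rule, and it would be useful to know how large the gap is for DGFs learned from data.

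## A Tools from Convex Analysis

Put $F=-\log\mathcal L$, $\phi(x)=x^p/p$ and $\psi(y)=y^q/q$. The conjugate of $\phi(r\|\cdot\|)$ is $\psi(\|\cdot\|_*/r)$.

**Lemma 1.** $F$ is concave, $\nabla F(\theta)\in\operatorname{conv}\mathcal Z$, and

$$
m(\theta)\le\langle\nabla F(\theta),\theta\rangle\le F(\theta)\le m(\theta)+\log n .
$$

*Proof.* Log-sum-exp is convex, and $\nabla F$ is a softmax average of the $z_i$. The middle inequality is concavity with $F(0)=0$. The last follows by keeping one term of $\mathcal L$. ∎

With $\xi_t=\nabla w(\theta_t)$, the optimality conditions of the two algorithms read

$$
\xi_{t+1}=\xi_t+\sigma_t\nabla F(\theta_{t'}),\qquad\sigma_t=2\eta_t\mathcal L(\theta_{t'}), \tag{5}
$$

where $t'=t+1$ for BPPA and $t'=t$ for MD. We measure time by $\tau_t=\sum_{j<t}\sigma_j$.

For any $R>1$, take $a,A,B,\lambda$ from Definition 3 and set

$$
H(P)=\psi(P/R),\qquad N(P)=A(P/R)^{q-1}.
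$$

**Lemma 2.** For $P>0$ the following hold.

1. $H'=N/B$, $\;PN(P)=qBH(P)$, and $N(\lambda P)=(a/A)N(P)$.
2. For $x\ge0$, we have $xP-\phi(x)\ge H(P)$ if and only if $N(\lambda P)\le x\le N(P)$, with equality at both ends.
3. $H(P)-H(\lambda P)=(1-\lambda)P\,N(\lambda P)$.
4. $P^{q-1}(1-P)^{1-1/B}$ is strictly increasing on $(0,\lambda]$.

Moreover, $c_\pm$ and $a/A$ are continuous in $R\in[1,\infty)$.

*Proof.* Part 1 is direct. Substituting $x=y(P/R)^{q-1}$ turns part 2 into $Ry\ge y^p/p+1/q$. For part 3, subtract the equalities of part 2 at $P$ and at $\lambda P$, both with $x=N(\lambda P)$.

In part 4 the logarithmic derivative is positive when $P<1/(p-(p-1)/B)$. Since $A^p=pB-(p-1)$, this threshold equals $R/A^{p-1}>\lambda$.

Continuity needs checking only at $R=1$. There $a,A\to1$, while $1-\lambda\ge1-A^{1-p}$ and $1-1/B\le(A^p-1)/p$. Hence $(1-\lambda)^{1-1/B}\to1$. ∎

Fix a smooth even probability density $\chi$ supported in the unit ball of $\|\cdot\|_*$. For convex $W:\mathbb R^d\to\mathbb R$, define

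$$
\mathsf SW(\xi)=(W*\chi)(\xi)+\sqrt{1+\|\xi\|_2^2}.
$$

**Lemma 3 (Smoothing).** The function $\mathsf SW$ is $C^\infty$ with positive definite Hessian, and

$$
W(\xi)\le\mathsf SW(\xi)\le\max_{\|\zeta\|_*\le1}W(\xi+\zeta)+1+\|\xi\|_2 .
$$

Its gradient at $\xi$ depends only on $W$ in the unit ball around $\xi$. It lies within Euclidean distance $1$ of an average of gradients of $W$ over that ball. If $W$ is superlinear, then $w=(\mathsf SW)^*$ is finite and $C^\infty$, has positive definite Hessian, and satisfies $\nabla w=(\nabla\mathsf SW)^{-1}$.

*Proof.* Convolution preserves convexity, and the lower bound is Jensen's inequality. The square root has positive definite Hessian and gradient of length less than $1$. If $W$ is superlinear, $\mathsf SW-\langle\theta,\cdot\rangle$ has a unique minimizer for each $\theta$. Thus $\nabla\mathsf SW$ is bijective, and the inverse function theorem applies. ∎

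## B Proofs in Section 3

For Lemma 4 and Theorem 1 we replace $w$ by $D_w(\cdot,\theta_0)$. This changes neither the iterates nor Condition 1, and it gives $\xi_0=0$ and $w^*(0)=0$.

The three-point inequality (Chen and Teboulle, 1993) states that, for every $\theta$,

$$
2\eta_t\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta)\big)\le D_w(\theta,\theta_t)-D_w(\theta,\theta_{t+1}). \tag{6}
$$

Taking $\theta=\theta_t$ shows that the loss is nonincreasing. Summing (6) then gives $\lim_t\mathcal L(\theta_t)\le\mathcal L(\theta)$ for every $\theta$. Hence $\mathcal L(\theta_t)\to0$ and $\|\theta_t\|\to\infty$. Since $\|\xi_t\|_*\ge(w(\theta_t)-w(0))/\|\theta_t\|\to\infty$, (5) gives $\tau_t\to\infty$.

**Lemma 4 (Interpolation).** There are curves $\theta(s),\xi(s)$ for $s\ge0$, with $\theta(\tau_t)=\theta_t$ and $\xi(\tau_t)=\xi_t$, such that $f(s)=F(\theta(s))-\log n$ is nondecreasing. With $V(s)=\int_0^sf$, they satisfy:

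- (a) $\xi(s)-\xi_t\in(s-\tau_t)\operatorname{conv}\mathcal Z$ for $s\ge\tau_t$;
- (b) $w^*(\xi(s))\le V(s)+(1+\log n)s$;
- (c) $\langle\xi_t,\theta(s)\rangle+(s-\tau_t)f(s)\ge w(\theta(s))+V(s)$ for $\tau_t\le s<\tau_{t+1}$;
- (d) $\sigma_tf(\tau_{t'})\ge V(\tau_{t+1})-V(\tau_t)$ and $\sigma_tf(\tau_{t'})\ge V(\tau_{t+1})+w(\theta_{t'})-\langle\xi_t,\theta_{t'}\rangle$.

*Proof.* For $s=\tau_t+\sigma$ with $0\le\sigma\le\sigma_t$, let $\theta(s)$ be the unique maximizer in

$$
E(\sigma)=\max_\theta\big\{\langle\xi_t,\theta\rangle+\sigma(F(\theta)-\log n)-w(\theta)\big\}.
$$

Put $\xi(s)=\nabla w(\theta(s))=\xi_t+\sigma\nabla F(\theta(s))$. By (5) the endpoints are the iterates, and (a) follows from Lemma 1.

The function $E$ is convex, has subgradient $f(\tau_t+\sigma)$ at $\sigma$, and satisfies $E(0)=w^*(\xi_t)$. So $f$ is nondecreasing and

$$
\langle\xi_t,\theta(s)\rangle+\sigma f(s)-w(\theta(s))=w^*(\xi_t)+V(s)-V(\tau_t). \tag{7}
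$$

By Lemma 1, $w^*(\xi(s))=\langle\xi(s),\theta(s)\rangle-w(\theta(s))$ exceeds the left side of (7) by an amount in $[0,\sigma\log n]$. Induction on $t$ gives (b) and $w^*(\xi_t)\ge V(\tau_t)$. Inserting the latter into (7) gives (c) and the second inequality of (d). The first inequality of (d) is monotonicity of $f$. ∎

### ♠ Proof of Theorem 1

Rescale the norm so that $\gamma=1$. Fix $R>R'>\kappa^{1/p}$. By continuity it suffices to prove the theorem with the constants of this $R$. Multiplying $w$ and the stepsizes by a common factor, we may assume that

$$
\phi(\|\theta\|)\le w(\theta)\le\phi(R'\|\theta\|)
$$

outside a bounded set. In particular $w^*(\xi)\ge\psi(\|\xi\|_*/R')-C$.

We have $\|\theta(s)\|\ge m(\theta(s))\ge f(s)\to\infty$, so $V(s)/s\to\infty$. For large $s$, define the increasing function $P(s)$ by $H(P(s))=V(s)$. There is $s_0$ such that

$$
s\le\|\xi(s)\|_*\le P(s)\qquad(s\ge s_0). \tag{8}
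$$

The left inequality follows by pairing (a) with a maximum-margin unit vector. The right one follows from (b) and $R'<R$.

Enlarge $s_0$ so that $w(\theta(s))\ge\phi(\|\theta(s)\|)$ for $s\ge s_0$. Let $r\ge s\ge s_0$, with $\tau_t\le s<\tau_{t+1}$. By (a),

$$
\langle\xi(r),\theta(s)\rangle\ge\langle\xi_t,\theta(s)\rangle+(r-\tau_t)f(s).
$$

Combining this with (c) and (8) gives the key inequality

$$
\|\theta(s)\|\,P(r)-\phi(\|\theta(s)\|)\ge V(s)+(r-s)f(s). \tag{9}
$$

Taking $r=s$ and using Lemma 2-(2), we obtain

$$
\|\theta(s)\|\le N(P(s)). \tag{10}
$$

**◇ Proof of Theorem 1-(1).** Let $T=\tau_t$ be large and put $Q=P(T)$. Choose $s_*\in(s_0,T)$ with $P(s_*)=\lambda Q$.

The concave function $x\mapsto xQ-\phi(x)$ takes equal values at $N(\lambda Q)<N(Q)$, so it increases on $[0,N(\lambda Q)]$. For $s\in[s_0,s_*]$, we may therefore replace $\|\theta(s)\|$ by the bound (10) in (9) with $r=T$. Writing $P=P(s)$, we get

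$$
(T-s)f(s)\le N(P)Q-\phi(N(P))-H(P)=N(P)(Q-P).
$$

Since $f=N(P)P'/B$ almost everywhere, this reads

$$
P'(s)\le B\,\frac{Q-P(s)}{T-s}. \tag{11}
$$

Thus $(Q-P(s))/(T-s)^B$ is nondecreasing on $[s_0,s_*]$. Compare its values at the two endpoints. As $s_0$ is fixed and $T\le Q$,

$$
T-s_*\le(1+o(1))\,(1-\lambda)^{1/B}\,Q\qquad(T\to\infty).
$$

By monotonicity of $f$ and Lemma 2-(3),

$$
m(\theta_t)\ge f(T)\ge\frac{H(Q)-H(\lambda Q)}{T-s_*}\ge(1-o(1))\,\frac aA(1-\lambda)^{1-1/B}N(Q).
$$

Finally $\|\theta_t\|\le N(Q)$ by (10). ∎

**◇ Proof of Theorem 1-(2).** For large $t$, write $P_t=P(\tau_t)$, $Y=\sigma_tf(\tau_{t'})$ and $x=\|\theta_{t'}\|$. Define $P^\circ$ by $x=N(P^\circ)$. We claim that $Y\ge x(P_{t+1}-P_t)/B$.

If $P^\circ\le P_t$, the first inequality of (d) and convexity of $H$ give

$$
Y\ge H'(P_t)(P_{t+1}-P_t)\ge\frac xB(P_{t+1}-P_t).
$$

If $P^\circ>P_t$, use the second inequality of (d), together with (8) and $\phi(x)=xP^\circ-H(P^\circ)$:

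$$
Y\ge H(P_{t+1})-H(P^\circ)+x(P^\circ-P_t)\ge\frac xB(P_{t+1}-P^\circ)+\frac xB(P^\circ-P_t).
$$

This proves the claim, so $\sigma_t\rho(\theta_{t'})\ge(P_{t+1}-P_t)/B$. Sum over $t$ and use $P_t\ge\tau_t\to\infty$. The $\sigma_t$-weighted averages of $\rho(\theta_{t'})$ then have limit inferior at least $1/B$, which implies the assertion. ∎

Corollary 1 is the case $\kappa=1$, together with compactness of the unit sphere.

We turn to the constructions. The next two lemmas apply to both BPPA and MD, with a fixed standard stepsize rule.

**Lemma 5 (Steering).** Let $0<s_1<s_2<\cdots$ with $s_{j+1}-s_j\to\infty$, and let $v_0=0,v_1,v_2,\dots$ satisfy $\|v_j\|\to\infty$. Suppose there are $c_0>0$ and $z^{(j)}\in\mathcal Z$ such that, for $j\ge1$,

$$
\begin{aligned}
\langle v_j,z-z^{(j)}\rangle&\ge c_0\|v_j\| &&(z\in\mathcal Z\setminus\{z^{(j)}\}),\\
\langle v_j-v_{j-1},z\rangle&\ge c_0\|v_j-v_{j-1}\|>0 &&(z\in\mathcal Z).
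\end{aligned} \tag{12}
$$

Then there are affine functions $\ell_j=\langle v_j,\cdot\rangle-b_j$ with $\ell_0=0$, indices $t_j$, and sequences $(\theta_t,\xi_t)$ starting at $(0,0)$ and obeying (5) with bounded $\sigma_t$, such that:

- (i) $\tau_{t_j}=s_j+O(1)$ and $b_j-b_{j-1}=\langle v_j-v_{j-1},\xi_{t_j}\rangle+\|v_j-v_{j-1}\|$.
- (ii) For large $j$ and $t_j\le t\le t_{j+1}$, $\theta_t$ is within $O(1)$ of $[v_{j-1},v_j]$. Also $\theta_{t_{j+1}}=v_j+O(1)$ and $\ell_j(\xi_{t_{j+1}})\ge0$.
- (iii) $\xi_t=\bar\xi(\tau_t)+o(\tau_t)$ for any continuous curve $\bar\xi$ with velocity $z^{(j)}$ on $(s_j,s_{j+1})$.
- (iv) Let $U_t=\{\xi:\|\xi-\xi_t\|_*\le1\}$. If $W$ is finite, convex and superlinear, and equals $\sup_j\ell_j$ on every $U_t$, then $(\theta_t)$ is the run of the algorithm for $w=(\mathsf SW)^*$.

*Proof.* **Construction.** Put $W_j=\max_{i\le j}\ell_i$ and $t_0=0$. Suppose that $W_{j-1}$ and the run up to $t_{j-1}$ are given. Continue (5) with $\theta_t=\nabla\mathsf SW_{j-1}(\xi_t)$. This gradient is bounded and continuous, so each implicit step has a solution by Brouwer's theorem. Also $\sigma_t/\alpha_t$ is bounded below during this stage. Hence there is a first $t_j\ge t_{j-1}$ with $\tau_{t_j}\ge s_j$.

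Define $b_j$ by the formula in (i), which says that

$$
(\ell_j-\ell_{j-1})(\xi_{t_j})=-\|v_j-v_{j-1}\|.
$$

By (12), $\ell_j-\ell_{j-1}$ increases along the run. Hence $\ell_j\le\ell_{j-1}$ on $U_t$ for every $t\le t_j$, and adding $\ell_j$ does not alter the past. Lemma 3 now gives (iv).

**Bounded steps.** Every $v_j$ has $m(v_j)\ge0$, so $\mathcal L(\theta_t)\le C$ by Lemma 3. For BPPA, $\langle\xi_{t+1}-\xi_t,\theta_{t+1}-\theta_t\rangle\ge0$ and convexity of $\mathcal L$ give $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)$. Thus $\sigma_t$ is bounded under either rule, which proves (i).

**Tracking.** By (12), $\ell_i\ge\ell_{i-1}$ on $U_t$ as soon as $\tau_t\ge\tau_{t_i}+2/c_0$. Let $j$ be large and $t_j\le t\le t_{j+1}$. Then $W_j=\max(\ell_{j-1},\ell_j)$ on $U_t$, and $W_j=\ell_j$ there once $\tau_t\ge s_j+C$. This gives (ii).

The first line of (12) gives $\nabla F(v_j+O(1))=z^{(j)}+o(1)$. So phase $j$ contributes an error $O(1)+o(s_{j+1}-s_j)$ to $\xi_t-\bar\xi(\tau_t)$. Summing proves (iii). ∎

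A *schedule* consists of a dataset, increasing positive times $(s_j)_{j\in\mathbb Z}$ and vectors $(v_j)_{j\in\mathbb Z}$. We require $s_{j+k}=\Lambda s_j$ and $v_{j+k}=\Lambda^{q-1}v_j$ for some period $k$ and some $\Lambda>1$, and:

- **(S1)** $\langle v_j,\cdot\rangle$ has a unique minimizer $z^{(j)}$ in $\mathcal Z$;
- **(S2)** $\langle v_j,z\rangle$ is strictly increasing in $j$, for every $z\in\mathcal Z$.

Since $v_j\to0$ as $j\to-\infty$, (S2) implies $m(v_j)>0$, so the data are separable. By periodicity, $(s_j,v_j)_{j\ge1}$ satisfies the hypotheses of Lemma 5.

Let $\bar\xi$ and $\bar V$ be the continuous functions that vanish at $0$ and have derivatives $z^{(j)}$ and $m(v_j)$ on $(s_j,s_{j+1})$. On $[s_j,s_{j+1}]$ the quantity

$$
\bar b_j=\langle v_j,\bar\xi(s)\rangle-\bar V(s)
$$

is constant.

**Lemma 6 (Realization).** Let $0<\mu\le1\le R_1$. Suppose a schedule satisfies $\bar V(s)>\psi(\|\bar\xi(s)\|_*/R_1)$ for all $s>0$, and $\bar b_j>\mu\phi(\|v_j\|)$ for all $j$. Then there is a $C^\infty$ DGF with positive definite Hessian, satisfying Condition 1 with $\kappa=R_1^p/\mu$, whose run from $0$ obeys

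$$
\liminf_t\rho(\theta_t)\le\min_j\rho(v_j),\qquad\limsup_t\rho(\theta_t)\le\max_j\max_{v\in[v_{j-1},v_j]}\rho(v).
$$

*Proof.* Apply Lemma 5. We have $\bar b_j-\bar b_{j-1}=\langle v_j-v_{j-1},\bar\xi(s_j)\rangle$. So (i) and (iii) give $b_j-b_{j-1}=\bar b_j-\bar b_{j-1}+o(s_j^q)$. The $s_j$ grow geometrically, and hence $b_j=\bar b_j+o(s_j^q)$. Therefore $b_j\ge\mu\phi(\|v_j\|)-C$ for all $j$, and

$$
\sup_j\ell_j(\xi)\le\psi(\|\xi\|_*/\mu^{1/p})+C.
$$

For $t_j\le t\le t_{j+1}$ we likewise have $\ell_j=\bar V(\tau_t)+o(\tau_t^q)$ on $U_t$. Scaling and compactness give $\bar V(s)-\psi(\|\bar\xi(s)\|_*/R_1)\ge cs^q$. Thus $\ell_j>\psi(\|\cdot\|_*/R_1)$ on $U_t$ for all large $t$. For a sufficiently large $C_0$, the function

$$
W=\max\Big\{\sup_j\ell_j,\ \psi(\|\cdot\|_*/R_1)-C_0\Big\}
$$

therefore meets the requirement of (iv). By Lemma 3, as $\|\xi\|_*\to\infty$,

$$
(1-o(1))\,\psi(\|\xi\|_*/R_1)\le\mathsf SW(\xi)\le(1+o(1))\,\psi(\|\xi\|_*/\mu^{1/p}).
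$$

Conjugation gives Condition 1. The margin bounds follow from (ii) and periodicity. ∎

### ♠ Proof of Theorem 2

By continuity it suffices to prove the theorem with the constants of an arbitrary $R\in(1,\kappa^{1/p})$. In each part we give a family of schedules along which, uniformly in $s$ and $j$,

$$
\|\bar\xi(s)\|_*\le(1+o(1))\,H^{-1}(\bar V(s)),\qquad\bar b_j\ge(1-o(1))\,\phi(\|v_j\|). \tag{13}
$$

Choose $R_1>R$ and $\mu<1$ with $R_1^p/\mu\le\kappa$. Lemma 6 then applies far enough along the family. By scaling, (13) needs checking on one period only.

**◇ Proof of Theorem 2-(1).** We follow the equality case of (11).

*The profile.* Fix $\nu\in(0,\lambda)$, and define $s_*$ by $1-s_*=(1-\nu)^{1-1/B}(1-\lambda)^{1/B}$. On $[\nu,s_*]$ put

$$
P(s)=1-(1-\nu)\Big(\frac{1-s}{1-\nu}\Big)^B,\qquad V=H(P).
$$

Then $P(\nu)=\nu$, $P(s_*)=\lambda$, and

$$
V'(s)=N(P(s))\,\frac{1-P(s)}{1-s}\qquad(\nu\le s\le s_*). \tag{14}
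$$

This is a constant multiple of $P^{q-1}(1-P)^{1-1/B}$. So $V$ is strictly convex on $[\nu,s_*]$, by Lemma 2-(4).

Continue $V$ along its tangent line on $[s_*,1]$, and put $P=H^{-1}(V)$ there. Lemma 2-(3) gives $P(1)=1$. The function $P$ is $C^1$ and concave on both pieces, hence concave on $[\nu,1]$.

Let $K(s)=(P(s)-\nu)/(s-\nu)$. By Lemma 2-(1),

$$
N(P(s))K(s)=\frac{V(s)-V(\nu)}{s-\nu}\cdot qB\,\frac{1-\nu/P(s)}{1-(\nu/P(s))^q}. \tag{15}
$$

Both factors increase strictly with $s$, by convexity of $V$ and of $x^q$. At $s=1$ the product equals $N(1)$.

*The schedule.* Take a large period $k$, and put $\Lambda=1/\nu$ and $h=(s_*-\nu)/(k-1)$. Let $s_j=\nu+(j-1)h$ for $1\le j\le k-1$, and let $s_k=1-h$ and $s_{k+1}=1$. For $1\le j\le k$ define

$$
N_j=N(P(s_j)),\qquad v_j=N_je_j\in\mathbb R^k,\qquad M_j=\frac{V(s_{j+1})-V(s_j)}{s_{j+1}-s_j},\qquad g_j=\frac{M_j}{N_j}.
$$

Then $N(\nu)<M_1<\dots<M_k$, and $M_j=V'(s_j)+o(1)$ uniformly as $k\to\infty$.

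Choose $h'\in(0,h)$ with $M_j+h'N_j<M_{j+1}$ for all $j<k$. The data are $z_1,\dots,z_k$, with coordinates

$$
(z_i)_j=\begin{cases}K(s_j),&i<j,\\ g_j,&i=j,\\ g_j+h',&i>j.\end{cases}
$$

*Condition (S1).* For $j\ge2$, concavity gives $K(s_j)\ge P'(s_j)=BV'(s_j)/N_j$. Here $B>1$ and $V'(s_j)/N_j\ge N(\nu)/N(1)$. So $K(s_j)>g_j$ for large $k$, and (S1) holds with $z^{(j)}=z_j$.

*Condition (S2).* The value $\langle v_j,z_i\rangle$ is $M_j+h'N_j$ for $j<i$, then $M_i$ for $j=i$, then $N_jK(s_j)>M_j$ for $j>i$. It increases strictly in $j\le k$, by the choice of $h'$ and (15). Across the end of the period,

$$
\langle v_{k+1},z_i\rangle\ge\nu^{1-q}M_1>N(1)>N_kK(s_k)\ge\langle v_k,z_i\rangle .
$$

*Condition (13).* Since $V(\nu)=\nu^qV(1)$, the function $\bar V$ is the piecewise linear interpolant of $V$ at the $s_j$. Hence $\bar V\ge V$.

Let $\Pi_j$ be the polygonal function through $(\nu,\nu)$, $(s_j,P(s_j))$ and $(1,1)$. Uniformly on $[\nu,1]$, the $j$th coordinate of $\bar\xi(s)-\bar\xi(\nu)$ is $\Pi_j(s)-\nu+o(1)$. For $j<k$ this follows from (14). For $j=k$ it holds because the last interval has length $h$. Since $\bar\xi(\nu)=\nu\bar\xi(1)$, the $j$th coordinate of $\bar\xi(s)$ is $\Pi_j(s)+o(1)$.

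Concavity gives $\Pi_j\le P$, so $\|\bar\xi(s)\|_\infty\le P(s)+o(1)$. Also

$$
\bar b_j=N_jP(s_j)-V(s_j)+o(1)=\phi(N_j)+o(1).
$$

This proves (13).

*The margin.* We have $\gamma\ge m(e_1)=g_1>1$. Therefore, as $k\to\infty$,

$$
\rho(v_k)\le g_k\longrightarrow\frac{N(\lambda)(1-\lambda)}{N(1)(1-s_*)}=c_-(1-\nu)^{1/B-1}.
$$

Take $\nu$ small. ∎

**◇ Proof of Theorem 2-(2).** Let $\beta>1$ and $g_l=\min\{1,\beta^l/B\}$. Let $l_0$ be the first index with $g_{l_0}=1$, and take a period $k>l_0$.

Use coordinates indexed by $\mathbb Z/k\mathbb Z$, together with one extra coordinate. For $i\in\mathbb Z/k\mathbb Z$, the point $z_i$ has entry $g_l$ in coordinate $i-l$ for $0\le l<k$, and entry $1$ in the extra coordinate. Then $\gamma=1$. Set

$$
s_j=\beta^{2j(p-1)},\qquad v_j=N(s_j)\,e_{j\bmod k}=\beta^{2j}N(1)\,e_{j\bmod k}.
$$

Condition (S1) holds with $z^{(j)}=z_j$. Condition (S2) holds because $\langle v_j,z_i\rangle\ge\beta\langle v_{j-1},z_i\rangle$.

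We have $\|\bar\xi(s)\|_\infty=s$. Since $m(v_j)=H'(s_j)$, we also have $\beta^{-2}H\le\bar V\le H$. Coordinate $j$ of $\bar\xi$ grows at unit speed on $[s_{j-k+l_0},s_j]$, so

$$
\bar b_j\ge N(s_j)(s_j-s_{j-k+l_0})-H(s_j)=\phi(N(s_j))-N(s_j)\,s_{j-k+l_0}.
$$

Letting $k\to\infty$ and then $\beta\downarrow1$ gives (13). Every $v\in[v_{j-1},v_j]$ has $\langle v,z_j\rangle\le g_1\|v\|_1$. Thus $\rho(v)\le\beta/B$. ∎

**◇ Proof of Theorem 2-(3).** Choose unit vectors $u,u'$ and a point $z$ with $\langle u,z\rangle=\|z\|_*=1$ and $\langle u',z\rangle=0$. For small $h,h'>0$, take $k=2$, $\Lambda=1/\lambda$ and

$$
s_0=\lambda,\qquad s_1=1-h',\qquad v_0=N(\lambda)u,\qquad v_1=N(1)\big((1-h)u+hu'\big).
$$

Then $s_2=1$ and $v_2=N(1)u$. Since $u$ and $v_1$ are independent, we can choose a second point $z'$ with

$$
\langle u,z'\rangle=1+h,\qquad\langle v_1,z'\rangle=(1+2h)N(\lambda).
$$

The dataset $\{z,z'\}$ has $\gamma=1$. The inner products of $v_0,v_1,v_2$ with the two points are

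$$
\begin{aligned}
z&:\quad N(\lambda),&&(1-h)N(1),&&N(1);\\
z'&:\quad(1+h)N(\lambda),&&(1+2h)N(\lambda),&&(1+h)N(1).
\end{aligned}
$$

For small $h$ this gives (S2), and (S1) with $z^{(0)}=z$ and $z^{(1)}=z'$.

Let $h'\to0$. Then $\bar\xi(s)\to sz$. By Lemma 2-(3), $\bar V$ tends to the linear interpolant of $H$ at the powers of $\lambda$, which lies above $H$. Moreover

$$
\bar b_0\to\phi(N(\lambda)),\qquad\bar b_1\to\phi(N(1))-hN(1),
$$

and $(1-h)N(1)\le\|v_1\|\le N(1)$. Now letting $h\to0$ gives (13) and $\rho(v_1)\to a/A$. ∎

### ♠ Proof of Theorem 3

Suppose $\theta$ minimizes $\mathcal L+(w-\langle\zeta,\cdot\rangle)/(2\eta)$ and $F(\theta)>0$. Let $u$ be a maximum-margin unit vector, and put $\theta'=F(\theta)u/\gamma$. Lemma 1 gives $\mathcal L(\theta')\le\mathcal L(\theta)$ and $\|\theta'\|\le\|\theta\|+C$. Hence

$$
w(\theta)\le w(\theta')+\langle\zeta,\theta-\theta'\rangle .
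$$

If $F(\theta)\to\infty$ and $\|\zeta\|_*=o(\|\theta\|^{p-1})$, Condition 1 gives $\|\theta\|^p\le(\kappa+o(1))\|\theta'\|^p$. That is, $\rho(\theta)\ge\kappa^{-1/p}-o(1)$.

For part 1, take $\zeta=0$. The loss tends to zero along the path because $w$ is bounded below.

For part 2, take $\zeta=\nabla w(\theta_t)$ and $\theta=\theta_{t+1}$. Convexity and Condition 1 give $\|\nabla w(\theta_t)\|_*=O(\|\theta_t\|^{p-1})$. So it suffices to show that $\|\theta_{t+1}\|/\|\theta_t\|\to\infty$.

Since $\eta_t\ge1$, Theorem 1 gives $F(\theta_t)\ge c\|\theta_t\|\to\infty$ for large $t$. Suppose $\|\theta_{t+1}\|\le C\|\theta_t\|$ along a subsequence. There,

$$
\sigma_t=2\exp\big(\omega_tF(\theta_t)-F(\theta_{t+1})\big)
$$

grows at least exponentially in $\|\theta_t\|$. This contradicts $\gamma\sigma_t\le\|\xi_{t+1}-\xi_t\|_*=O(\|\theta_t\|^{p-1})$.

For optimality when $\kappa>1$, take the single point $(1,r)$ in $(\mathbb R^2,\|\cdot\|_1)$, with $\kappa^{-1/p}<r<1$. Let $\|(x,y)\|'=\kappa^{1/p}|x|+|y|$ and $w=\mathsf S[\phi(\|\cdot\|')]$. Apply the bounds just proved in the norm $\|\cdot\|'$, for which the ratio in Condition 1 is $1$. They show that the direction tends to $e_2$, whose relative $\ell_1$ margin is $r$. ∎

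## C Proofs in Section 4

### ♠ Proof of Theorem 4

Restart the run at an index after which (4) holds, and normalize $w$ as in Appendix B. By the three-point identity,

$$
2\eta_t\langle\nabla\mathcal L(\theta_t),\theta_{t+1}-\theta\rangle=D_w(\theta,\theta_t)-D_w(\theta,\theta_{t+1})-D_w(\theta_{t+1},\theta_t).
$$

Together with (4) and convexity of $\mathcal L$, this gives (6). The proof of Theorem 1 uses the algorithm only through (6) and Lemma 4, so it remains to prove that lemma for MD.

On $[\tau_t,\tau_{t+1})$ put $\theta(s)=\theta_t$ and $\xi(s)=\xi_t+(s-\tau_t)\nabla F(\theta_t)$. Then $f$ is nondecreasing and (a) holds. By convexity and Lemma 1,

$$
w^*(\xi_{t+1})-w^*(\xi_t)\ge\langle\xi_{t+1}-\xi_t,\theta_t\rangle\ge\sigma_tf(\tau_t).
$$

Hence $\langle\xi_t,\theta_t\rangle-w(\theta_t)=w^*(\xi_t)\ge V(\tau_t)$, which gives (c) and (d).

In the other direction, (4) and Lemma 1 give

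$$
\begin{aligned}
w^*(\xi_{t+1})-w^*(\xi_t)&=\langle\xi_{t+1}-\xi_t,\theta_{t+1}\rangle-D_w(\theta_{t+1},\theta_t)\\
&\le\langle\xi_{t+1}-\xi_t,\theta_t\rangle+2\eta_t\big(\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\big)\\
&\le\sigma_t\big(F(\theta_t)+1\big).
\end{aligned}
$$

This proves (b) at the times $\tau_t$. Between them, $w^*(\xi(s))$ is convex and $V$ is affine, so (b) holds throughout. ∎

### ♠ Proof of Proposition 1

Lemmas 5 and 6 cover MD, so the proof of Theorem 2 applies. It remains to check (4) for bounded $\eta_t$. Put $\Delta=\theta_{t+1}-\theta_t$.

Lemma 5-(ii) gives $m(\theta_t)\ge c\tau_t^{q-1}$ for large $t$. Since $\mathcal L$ is convex and $\nabla^2\mathcal L\preceq C\mathcal L\cdot I$,

$$
\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)-\langle\nabla\mathcal L(\theta_t),\Delta\rangle\le Ce^{-c\tau_t^{q-1}}\|\Delta\|_2^2 .
$$

Consider the Euclidean ball around $\xi_t$ of radius $\|\xi_{t+1}-\xi_t\|_2=O(1)$. Differentiating $\chi$ twice shows that $w^*=\mathsf SW$ has Hessian at most $\Gamma_t I$ on this ball, with $\Gamma_t=O(\tau_t^q)$.

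The function $D_{w^*}(\cdot,\xi_{t+1})$ is nonnegative and has gradient $-\Delta$ at $\xi_t$. Evaluate it at $\xi_t+\Delta/\Gamma_t$, which lies in the ball. This gives

$$
D_w(\theta_{t+1},\theta_t)=D_{w^*}(\xi_t,\xi_{t+1})\ge\frac{\|\Delta\|_2^2}{2\Gamma_t}.
$$

The two estimates imply (4) for large $t$. ∎

### ♠ Proof of Theorem 5

Lemma 5 also holds for mirror flow. In the time $\tau_t=\int_0^t\mathcal L(\theta_r)\,dr$, recursion (5) becomes $d\xi/d\tau=\nabla F(\nabla\mathsf SW_j(\xi))$. This vector field is smooth and bounded, and the proof applies with $\tau_{t_j}=s_j$.

*The data.* Let $0<g<\min\{1/2,\epsilon/6\}$. For $i\in\mathbb Z/3\mathbb Z$, let $z_i$ have entries $g,2g,1$ in coordinates $i,i-1,i-2$.

The mean of the three points is $\gamma(1,1,1)$, with $\gamma=(1+3g)/3$. So $m(\theta)\le\gamma\|\theta\|_1$, with equality at $(1,1,1)$. Equality forces the three inner products to coincide. The circulant data matrix is invertible, so the maximum-margin direction is unique.

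*The run.* For $j\ge1$ put $N_j=g^{-j}$, $v_j=N_je_{j\bmod3}$ and $s_j=j^2$. For $j\ge2$, the ratios $\langle v_j,z_i\rangle/\langle v_{j-1},z_i\rangle$ are $1/(2g)$, $2$ and $g^{-2}$. So (12) holds with $z^{(j)}=z_j$.

On $[v_{j-1},v_j]$ we have $\langle v,z_j\rangle\le2g\|v\|_1$. Lemma 5-(ii) therefore gives $\limsup_t\rho(\theta_t)\le6g<\epsilon$. Parts (iii) and (i) of that lemma give

$$
\xi_t=\gamma\tau_t(1,1,1)+o(\tau_t),\qquad b_j=(\gamma+o(1))j^2N_j .
$$

*The DGF.* Set

$$
b_j'=N_j\big(\|\xi_{t_{j+1}}\|_\infty+1+3/g\big)=(\gamma+o(1))j^2N_j .
$$

We claim that, for all $j$ beyond some $j_0$, the function $N_j\|\xi\|_\infty-b'_j$ is at most $\sup_i\ell_i(\xi)$ on every $U_t$.

For $t\le t_{j+1}$ it is negative on $U_t$, because the coordinates of $\xi_t$ are nonnegative and increasing. For $t>t_{j+1}$, put $r=\tau_t-\tau_{t_{j+1}}$. The function is then at most $N_jr-3N_{j+1}$ on $U_t$. Lemma 5-(i) and (ii) give $\ell_{j+1}(\xi_{t_{j+1}})\ge-2N_{j+1}$, and $m(v_{j+1})=N_j$. Hence $\ell_{j+1}\ge N_jr-3N_{j+1}$ on $U_t$, which proves the claim.

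Consequently

$$
W(\xi)=\max\Big\{\sup_{j\ge0}\ell_j(\xi),\ \sup_{j\ge j_0}\big(N_j\|\xi\|_\infty-b_j'\big)\Big\}
$$

equals $\sup_j\ell_j$ on every $U_t$. It is finite, convex and superlinear, so $w=(\mathsf SW)^*$ generates the run.

*Growth.* Let $N_{j-1}<\|\theta\|_1\le N_j$. Since $\mathsf SW\ge\max\{0,\,N_j\|\cdot\|_\infty-b_j'\}$,

$$
w(\theta)\le\frac{b_j'}{N_j}\|\theta\|_1=(\gamma+o(1))j^2\|\theta\|_1 .
$$

For the lower bound, fix $h\in(0,1)$ and take $\xi=(1-h)\gamma j^2\operatorname{sign}(\theta)$. For large $j$, only pieces of $W$ with index at most $(1-h/3)j$ can be positive on the unit ball around $\xi$. Lemma 3 then gives $\mathsf SW(\xi)=O(j^2N_j^{1-h/3})=o(\|\theta\|_1)$, so

$$
w(\theta)\ge\langle\xi,\theta\rangle-\mathsf SW(\xi)\ge(1-h-o(1))\,\gamma j^2\|\theta\|_1 .
$$

Since $h$ is arbitrary and $j\sim\log\|\theta\|_1/\log(1/g)$, the stated asymptotics hold with $c=\gamma/\log^2(1/g)$. ∎
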